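# On Estimating the Quantum Tsallis Imaginarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The squared Hellinger distance, the Uhlmann fidelity and the trace distance between two quantum states of rank $r$ all take $\widetilde\Theta(r^2/\varepsilon^2)$ samples to estimate. We ask whether they remain equally hard when used to measure imaginarity, that is, to compare a $d$-dimensional state with its own complex conjugate. They do not. For every constant $\alpha\in(0,1)$, the $\alpha$-Tsallis imaginarity has sample complexity $\widetilde\Theta(\sqrt{dr}/\varepsilon^{1/(2\beta)}+r^2/\varepsilon^{1/\beta})$, where $\beta=\min\{\alpha,1-\alpha\}$. Thus the dimension-dependent cost of the squared Hellinger distance is $\sqrt{dr}/\varepsilon$. We show that the corresponding cost is $\sqrt{dr^3}/\varepsilon$ for the fidelity and $\sqrt{dr^3}/\varepsilon^2$ for the trace distance, up to an arbitrarily small power of $r$. As an application, the last two rates also govern the comparison of two mixed states held in laboratories that communicate only classically.

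## 1 Introduction

The imaginarity of a quantum state measures how far its density matrix is from being real in a fixed basis [HG18]. The standard measures compare the state $\rho$ with its entrywise conjugate $\rho^*$. The robustness of imaginarity equals the trace distance $\mathrm d_{\rm tr}(\rho,\rho^*)$ [WKR+21], and the geometric imaginarity equals $(1-\mathrm F(\rho,\rho^*))/2$ [KDS23]. The quantum Tsallis relative entropy gives the family [Xu24]

$$
\mathrm M_\alpha(\rho):=(1-\alpha)\,\mathrm D_{\mathrm{Tsa},\alpha}(\rho\,\|\,\rho^*)=1-\operatorname{tr}\big(\rho^\alpha(\rho^*)^{1-\alpha}\big),\qquad 0<\alpha<1,
$$

in which $\mathrm M_{1/2}(\rho)$ is the squared Hellinger distance between $\rho$ and $\rho^*$.

Bao, Gao and Wang [BGW25] estimated the Tsallis relative entropy of two rank-$r$ states from $\operatorname{poly}(r)$ samples. They proposed $\mathrm M_\alpha$ as an application and pointed out that access to $\rho^*$ is the obstacle. They also tabulated their bounds against those for the fidelity and the trace distance. For two given states, that comparison has since ended in a tie: the squared Hellinger distance, the fidelity and the trace distance all have sample complexity $\widetilde\Theta(r^2/\varepsilon^2)$ [LT26, Wan26].

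This paper studies the question that joins these two points. *When only $\rho$ is available, is the Tsallis relative entropy to $\rho^*$ cheaper to estimate than the other distinguishability measures?*

We show that it is cheaper by a factor of about $r$ in large dimension, and that the three measures have three different complexities (Table 1). To our knowledge, the only earlier bounds were $\Omega(\sqrt d)$, from pure states [HBK25], and upper bounds linear in $d$, from tomography.

**Table 1.** Sample complexity for states of rank at most $r$. Each entry is an upper bound. It is tight up to a factor $\operatorname{polylog}(r)$, or up to $r^\gamma$ for any constant $\gamma>0$ where marked †.

| Measure | Between two given states [LT26, Wan26] | Between $\rho$ and $\rho^*$ (this paper) |
|---|---|---|
| Squared Hellinger distance | $r^2/\varepsilon^2$ | $\sqrt{dr}/\varepsilon+r^2/\varepsilon^2$ |
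| Uhlmann fidelity | $r^2/\varepsilon^2$ | $\sqrt{dr^3}/\varepsilon+r^2/\varepsilon^2$ † |
| Trace distance | $r^2/\varepsilon^2$ | $\sqrt{dr^3}/\varepsilon^2$ † |

### 1.1 Main results

Throughout, $\rho$ is an unknown state on $\mathbb C^d$ of rank at most $r\le d$. An estimator may measure its samples collectively, and must have additive error at most $\varepsilon$ with probability at least $2/3$. Lower bounds are for sufficiently large $r$.

**Theorem 1.1** (Tsallis imaginarity). *Let $\alpha\in(0,1)$ be a constant and let $\beta=\min\{\alpha,1-\alpha\}$. Then $\mathrm M_\alpha(\rho)$ can be estimated from*

$$
O\left(\frac{\sqrt{dr}}{\varepsilon^{1/(2\beta)}}+\frac{r^2}{\varepsilon^{1/\beta}}\right)
$$

*samples. For all $\varepsilon$ below a constant, the first term is optimal up to a constant factor, and the second is optimal up to a factor $O(\log^6 r)$.*

In particular, the squared Hellinger distance suffers essentially no penalty from the missing conjugate as long as $d\le r^3/\varepsilon^2$. The next theorem shows that the other two measures do suffer one.

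**Theorem 1.2** (Fidelity and trace distance). *Put*

$$
S_{\rm F}=\frac{\sqrt{dr^3}}{\varepsilon}+\frac{r^2}{\varepsilon^2},\qquad S_{\rm tr}=\frac{\sqrt{dr^3}}{\varepsilon^2}.
$$

1. *$\mathrm F(\rho,\rho^*)$ and $\mathrm d_{\rm tr}(\rho,\rho^*)$ can be estimated from $O(S_{\rm F})$ and $O(S_{\rm tr})$ samples, respectively.*
2. *For every constant $\gamma>0$ and all $\varepsilon$ below a constant depending on $\gamma$, they require $\Omega(S_{\rm F}/r^\gamma)$ and $\Omega(S_{\rm tr}/r^\gamma)$ samples, respectively.*
3. *There is a constant $c>0$ such that, for $\varepsilon\le c/\log^2r$, the fidelity requires $\Omega(S_{\rm F}/\log^6r)$ samples.*

For example, take $d=r^3$ and a small constant $\varepsilon$. Every Tsallis imaginarity then costs $O(r^2)$ samples, while the geometric imaginarity and the robustness cost $\Omega(r^{3-\gamma})$.

Our application is to *distributed estimation*. Here Alice has samples of $\rho$, Bob has samples of $\sigma$, and they may use local operations and classical communication.

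**Corollary 1.3** (Distributed estimation). *All bounds of Theorem 1.2 hold for the distributed estimation of $\mathrm F(\rho,\sigma)$ and $\mathrm d_{\rm tr}(\rho,\sigma)$, where both states have rank at most $r$. The upper bounds use one message from each party to a referee. The lower bounds allow any number of rounds.*

### 1.2 Techniques

Write $\rho=XX^\dagger$ with $X\in\mathbb C^{d\times r}$. All three measures depend only on the $r\times r$ matrices $X^\dagger X$ and $X^{\mathsf T}X$. After a random purification, $X^\dagger X$ can be learned from the purifying register at a cost independent of $d$. Information about $X^{\mathsf T}X$ comes from projecting pairs of samples onto the maximally entangled state. Heuristically, $n$ samples supply about $n^2/(dr)$ useful pairs.

Once $X^\dagger X$ is known, $1-\mathrm M_\alpha$ is a quadratic form in $X^{\mathsf T}X$, so a few pairs suffice. The fidelity and the trace distance depend on the whole singular value distribution of $X^{\mathsf T}X$, which should take about $r^2$ pairs. This suggests the rates $\sqrt{dr}$ and $\sqrt{dr^3}$.

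For the lower bounds, we make the pair heuristic exact with squeezed states. Adding Gaussian noise to $d$ copies of a squeezed state with pairing matrix $Z$ produces samples of a random $d$-dimensional state. Its imaginarity encodes the singular values of $Z$. We then take $Z=A^{1/2}TA^{1/2}$, where $T$ is a reweighted corner of a Haar random $d\times d$ unitary. With this choice the dimension cancels, and all available information is a partition $\lambda$ drawn with probability proportional to $s_\lambda(A)^2$. By the Cauchy identity, two choices of $A$ with nearly equal low moments are indistinguishable.

### 1.3 Related work

For pure states, testing imaginarity needs $\Omega(\sqrt d)$ samples [HBK25, NAB25], and a query lower bound is given in [TWZ25]. Preparing even one approximate copy of $\rho^*$ takes $\Theta(dr)$ samples [FGSS26], so our estimators have to avoid that step. Anshu, Landau and Liu [ALL22] determined the complexity $\Theta(\sqrt d/\varepsilon+1/\varepsilon^2)$ of the distributed estimation of $\operatorname{tr}(\rho\sigma)$, which is the squared fidelity for pure states. Corollary 1.3 treats the fidelity of mixed states. Section 4.1 adapts their symmetric subspace argument.

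For two given states, the upper bounds in Table 1 are due to Lowe and Tan [LT26] and the lower bounds to Wang [Wan26]. The logarithmic factors for the trace distance are settled in [CGW26]. Our dimension-free lower bound in Section 4.3 is of the same kind as those in [Wan26], and we include it to complete the rates.

Our algorithms use the random purification channel of [TWZ25]. Following it with pure-state tomography is the idea of [PSTW25]. The observable in Section 3.1 is a quantum U-statistic [GB10, BOW19].

Moment matching by Chebyshev polynomials is classical [WY19]. Reweighted matrix ensembles were used for spectrum estimation in [FOW26]. Lee and Jo [LJ26] combined a doubly correlated Wishart ensemble with the Cauchy identity, and our prior follows their idea. The new steps are the reduction from squeezed states and the use of a unitary corner to cancel the dimension.

### 1.4 Discussion

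Several questions remain open.

- Can the factor $r^\gamma$ for the trace distance be reduced to $\operatorname{polylog}(r)$ when $\varepsilon$ is small? What are the exact exponents of $r$ in Theorem 1.2 at a fixed $\varepsilon$?
- Our Tsallis estimator measures pairs of samples jointly, so it gives no distributed protocol. What is the distributed complexity of the Tsallis relative entropy?
- We count samples only. What are the corresponding gate complexities, and the query complexities without conjugate queries?

## 2 Preliminaries

### 2.1 Notations

We write $X^*$, $X^{\mathsf T}$ and $X^\dagger$ for the conjugate, the transpose and the adjoint. Real and imaginary parts are entrywise. The Schatten $p$-norm is $\|\cdot\|_p$, and the operator norm is $\|\cdot\|$. For $X\in\mathbb C^{d\times r}$, let $|X\rangle=\sum_{t,i}X_{ti}|t\rangle|i\rangle$ and $\tau_X=XX^\dagger/\|X\|_2^2$.

The affinity, the fidelity and the trace distance are

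$$
\mathrm A_\alpha(\rho,\sigma)=\operatorname{tr}(\rho^\alpha\sigma^{1-\alpha}),\qquad \mathrm F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1,\qquad \mathrm d_{\rm tr}(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1 .
$$

We have $\mathrm F(XX^\dagger,YY^\dagger)=\|X^\dagger Y\|_1$. Since the affinity is real, $\mathrm A_\alpha(\rho,\rho^*)=\mathrm A_\alpha(\rho^*,\rho)$, and hence $\mathrm M_\alpha=\mathrm M_{1-\alpha}$.

Let $P_\pm$ be the projectors onto $(|0\rangle\pm\mathrm i|1\rangle)/\sqrt2$. They are orthogonal, and $P_+^*=P_-$. States of smaller dimension are embedded in $\mathbb C^d$ by padding with zeros.

A *Ginibre matrix* $\Xi$ has independent circular complex Gaussian entries with $\mathbb E|\Xi_{ij}|^2=1$. We use the standard bounds on its extreme singular values. Implicit constants may depend on $\alpha$ and $\gamma$.

### 2.2 Useful matrix inequalities

If $H\succeq0$ has rank at most $r$ and $0<s\le1$, then concavity gives

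$$
\operatorname{tr}H^s\le r^{1-s}(\operatorname{tr}H)^s. \tag{1}
$$

For $A,B\succeq0$, the Powers–Størmer inequality [PS70] states that

$$
\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1. \tag{2}
$$

**Lemma 2.1** ([AY81, Ric15]). *For each $s\in(0,1)$ there is $C_s$ such that, whenever $\|X\|_2,\|Y\|_2\le3$,*

$$
\|(XX^\dagger)^s-(YY^\dagger)^s\|_{1/s}\le C_s\|X-Y\|_2^{\min\{1,2s\}} .
$$

*Proof.* By [AY81], the map $X\mapsto(XX^\dagger)^{1/2}$ is $\sqrt2$-Lipschitz for $\|\cdot\|_2$. By [Ric15], for $1\le p,q<\infty$, the map $A\mapsto A^{p/q}$ on positive matrices is $\min\{1,p/q\}$-Hölder from a Schatten $p$-ball to the Schatten $q$-norm, with a dimension-free constant. Take $p=2$ and $q=1/s$. ∎

### 2.3 Quantum algorithmic toolkit

**Lemma 2.2** (Random purification, [TWZ25, Lemma 2.11]). *For all $d,r,n$, there is a channel that maps $\rho^{\otimes n}$ to $\mathbb E_U|XU\rangle\langle XU|^{\otimes n}$ for every state $\rho=XX^\dagger$ with $X\in\mathbb C^{d\times r}$. Here $U$ is Haar random in $\mathrm U(r)$.*

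The coherent state of an arbitrary matrix $X\in\mathbb C^{d\times r}$ is

$$
|\mathrm{coh}(X)\rangle=e^{-\|X\|_2^2/2}\bigoplus_{k\ge0}\frac{|X\rangle^{\otimes k}}{\sqrt{k!}}\ \in\ \bigoplus_{k\ge0}\operatorname{Sym}^k(\mathbb C^d\otimes\mathbb C^r).
$$

We use three standard operations on it.

- **(C1)** Measuring $k$ and discarding the second registers yields a Poisson number of samples of $\tau_X$, with mean $\|X\|_2^2$. By Chebyshev's inequality, if $\|X\|_2^2\ge4n/p$, then there are at least $n$ samples except with probability $p$.
- **(C2)** Heterodyne measurement returns $X+\Xi$, where $\Xi$ is Ginibre.
- **(C3)** For a fixed complex-linear isometry $L$ between matrix spaces and a fixed matrix $X_0$, there is a channel mapping every $\mathrm{coh}(X)$ to $\mathrm{coh}(L(X)+X_0)$.

**Lemma 2.3** (Gaussian observation). *Let $N\ge1$, and let $\rho=XX^\dagger$ be a state with $X\in\mathbb C^{d\times r}$. From $O(N)$ samples one can output a matrix whose law is within total variation distance $0.01$ of that of $XU+\Xi/\sqrt N$. Here $U$ is Haar random and $\Xi$ is an independent Ginibre matrix.*

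*Proof.* Purify $\lceil100N\rceil$ samples by Lemma 2.2, and keep $k\sim\mathrm{Poisson}(N)$ of them. This is possible except with probability $0.01$. Since $U$ contains a uniformly random phase, the ideal result is the mixture of the states $\mathrm{coh}(\sqrt NXU)$. Apply (C2) and rescale. ∎

### 2.4 Schur polynomials and Haar unitaries

Let $q_\lambda$ be the irreducible polynomial representation of $\mathrm{GL}(m)$ on the space $V_\lambda^m$, and let $s_\lambda(A)=\operatorname{tr}q_\lambda(A)$ be the Schur polynomial. We use the following facts [How95, Mac95]:

$$
\operatorname{Sym}^k(\mathbb C^D\otimes\mathbb C^m)\cong\bigoplus_{\lambda\vdash k}V_\lambda^D\otimes V_\lambda^m, \tag{3}
$$

$$
\mathbb E_{U\in\mathrm U(D)}\,s_\lambda(AU^\dagger BU)=\frac{s_\lambda(A)s_\lambda(B)}{s_\lambda(I_D)}, \tag{4}
$$

$$
\sum_\lambda s_\lambda(A)s_\lambda(B)=\exp\sum_{k\ge1}\frac{\operatorname{tr}A^k\operatorname{tr}B^k}{k}\qquad(\|A\|,\|B\|<1). \tag{5}
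$$

Equation (5) is the Cauchy identity. Finally, for $D\ge2m$, the upper left $m\times m$ corner $T$ of a Haar unitary in $\mathrm U(D)$ has Lebesgue density proportional to $\det(I-T^\dagger T)^{D-2m}$ on $\{\|T\|<1\}$ [Col05].

## 3 Upper Bounds

### 3.1 Sample complexity of the Tsallis imaginarity

Since $\mathrm M_\alpha=\mathrm M_{1-\alpha}$, the following gives the upper bound of Theorem 1.1.

**Theorem 3.1.** *For constant $\alpha\in(0,1/2]$, the quantity $\mathrm M_\alpha(\rho)$ can be estimated from $O(\sqrt{dr}/\varepsilon^{1/(2\alpha)}+r^2/\varepsilon^{1/\alpha})$ samples.*

The algorithm has parameters $\delta\in(0,1)$, $N\geq 1$ and $n\ge2$. Put $\eta=\sqrt{\delta/r}$.

**Step 1: Purify.** Apply Lemma 2.2 to all samples at once. We condition on the random unitary. We then hold copies of a fixed vector $|X\rangle$ with $XX^\dagger=\rho$.

**Step 2: Learn the purifying register.** The second register of $|X\rangle$ is in the $r$-dimensional state $X^{\mathsf T}X^*$. Apply Lemma 2.3 to $O(N)$ of these registers. This gives $\widehat R=R+\Xi/\sqrt N\in\mathbb C^{r\times r}$, where $RR^\dagger=X^{\mathsf T}X^*$. Set

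$$
H=\widehat R^*\widehat R^{\mathsf T}+\eta^2I .
$$

**Step 3: Measure all pairs.** Let $|\Omega\rangle=\sum_{t=1}^d|t\rangle|t\rangle$. On two copies of $|X\rangle$, define the Hermitian operator

$$
h=|\Omega\rangle\langle\Omega|\otimes(H^{\alpha-1})^{\mathsf T}\otimes(H^{-\alpha})^{\mathsf T}.
$$

The first factor acts on the two $d$-dimensional registers, and the other factors act on the two purifying registers. On $n$ unused copies, measure the observable $\frac1{n(n-1)}\sum_{i\ne j}h_{ij}$. Call the outcome $\widehat A$.

**Step 4: Return $1-\widehat A$.**

For the analysis, fix $R$ and $\widehat R$ and suppose that

$$
\|\widehat R-R\|\le\eta. \tag{6}
$$

Since $(R^{\mathsf T})^\dagger R^{\mathsf T}=X^\dagger X$, there is an isometry $V$ with $X=VR^{\mathsf T}$. Define

$$
\widetilde X=\begin{pmatrix}V\widehat R^{\mathsf T}\\ \eta I\end{pmatrix},\qquad \Delta=\begin{pmatrix}X\\0\end{pmatrix}-\widetilde X .
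$$

Then $\widetilde X^\dagger\widetilde X=H\succeq\eta^2I$ and $\|\Delta\|\le2\eta$. It follows that

$$
\|\Delta\|_2\le2\sqrt\delta,\qquad \operatorname{tr}H\le9,\qquad \|\widetilde XH^{-1/2}\|=1,\qquad\|XH^{-1/2}\|\le3. \tag{7}
$$

**Proposition 3.2** (Bias). *Under (6), $|\mathbb E\widehat A-\mathrm A_\alpha(\rho,\rho^*)|=O(\delta^\alpha)$.*

*Proof.* We have $(I\otimes L^{\mathsf T})|X\rangle=|XL\rangle$, and contracting $|X_1\rangle|X_2\rangle$ with $\langle\Omega|$ gives $|X_1^{\mathsf T}X_2\rangle$. Therefore

$$
h|X\rangle|X\rangle=|\Omega\rangle|W\rangle,\qquad W=(XH^{\alpha-1})^{\mathsf T}(XH^{-\alpha}). \tag{8}
$$

Writing $B_s=XH^{s-1}X^\dagger$, we obtain

$$
\mathbb E\widehat A=\operatorname{tr}\big((X^{\mathsf T}X)^\dagger W\big)=\operatorname{tr}(B_\alpha^*B_{1-\alpha}).
$$

Let $s\in\{\alpha,1-\alpha\}$, and pad $X$ with $r$ zero rows. Since $(\widetilde X\widetilde X^\dagger)^s=\widetilde XH^{s-1}\widetilde X^\dagger$,

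$$
B_s-(\widetilde X\widetilde X^\dagger)^s=\Delta H^{s-1}X^\dagger+\widetilde XH^{s-1}\Delta^\dagger .
$$

By (7), the Schatten $1/s$-norm of this matrix is at most $8\eta\|H^{s-1/2}\|_{1/s}$. If $s\le1/2$, this is at most $8\eta^{2s}r^s=8\delta^s$. If $s>1/2$, then (1) bounds it by $24\eta\sqrt r=24\sqrt\delta$.

Lemma 2.1 gives $\|(\widetilde X\widetilde X^\dagger)^s-\rho^s\|_{1/s}=O(\delta^{\min\{s,1/2\}})$. Hence $\|B_s-\rho^s\|_{1/s}=O(\delta^\alpha)$ for both values of $s$. Since $\|\rho^s\|_{1/s}=1$, Hölder's inequality with exponents $1/\alpha$ and $1/(1-\alpha)$ finishes the proof. ∎

**Proposition 3.3** (Variance). *Under (6),*

$$
\operatorname{Var}\widehat A=O\left(\delta^{2\alpha}\Big(\frac r{\delta n}+\frac{dr}{\delta n^2}\Big)\right).
$$

*Proof.* Decompose

$$
h|X\rangle|X\rangle=(\mathbb E\widehat A)|X\rangle|X\rangle+|u\rangle|X\rangle+|X\rangle|v\rangle+|w\rangle,
$$

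where $u,v\in|X\rangle^\perp$ and $w\in|X\rangle^\perp\otimes|X\rangle^\perp$. Apply the observable of Step 3 to $|X\rangle^{\otimes n}$, and group the terms by the set of positions that lie in $|X\rangle^\perp$. Different groups are orthogonal, so

$$
\operatorname{Var}\widehat A\le\frac{\|u+v\|^2}n+\frac{2\|w\|^2}{n(n-1)}.
$$

By (8), $\|w\|^2\le d\|W\|_2^2$. Contracting one copy in (8) with $\langle X|$ gives $|X^*W^{\mathsf T}\rangle$ or $|X^*W\rangle$, so $\|u\|,\|v\|\le\|W\|_2$. Finally,

$$
W=(H^{\alpha-1/2})^{\mathsf T}\,(XH^{-1/2})^{\mathsf T}(XH^{-1/2})\,H^{1/2-\alpha}.
$$

By (7) and (1), $\|W\|_2^2\le81\eta^{4\alpha-2}\operatorname{tr}H^{1-2\alpha}\le729\,\eta^{4\alpha-2}r^{2\alpha}=729\,r\delta^{2\alpha-1}$. ∎

*Proof of Theorem 3.1.* Take $N=Cr/\eta^2=Cr^2/\delta$ for a large constant $C$. An $r\times r$ Ginibre matrix has norm $O(\sqrt r)$ with probability $0.99$, so (6) holds with probability at least $0.98$. Take $n=\lceil r/\delta+\sqrt{dr/\delta}\,\rceil$. By the two propositions and Chebyshev's inequality, the error is $O(\delta^\alpha)$ with probability at least $0.9$. Now set $\delta=c\varepsilon^{1/\alpha}$ for a small constant $c$. ∎

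### 3.2 Sample complexity of the fidelity and the trace distance

We prove these bounds in the distributed model, and transfer them to imaginarity in Section 3.3.

**Theorem 3.4.** *Let $\rho$ and $\sigma$ have rank at most $r$. With one classical message from each party, a referee can estimate $\mathrm F(\rho,\sigma)$ from $O(S_{\rm F})$ samples and $\mathrm d_{\rm tr}(\rho,\sigma)$ from $O(S_{\rm tr})$ samples.*

*Proof.* Each party applies Lemma 2.3 and sends the result. Up to total variation distance $0.02$, the referee receives $\widehat M=M+\Xi/\sqrt N\in\mathbb C^{d\times2r}$. Here $M=(X\ \ Y)$ satisfies $XX^\dagger=\rho$ and $YY^\dagger=\sigma$, and $\Xi$ is independent of $M$. The referee computes

$$
\widehat\Gamma=\widehat M^\dagger\widehat M-(d/N)I .
$$

Let $P$ project onto the column space of $M$, which has dimension $q\le2r$. Put $M'=M+P\Xi/\sqrt N$. Then

$$
\widehat\Gamma-M'^\dagger M'=\frac1N\big(\Xi^\dagger(I-P)\Xi-dI\big).
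$$

We have $\mathbb E\|P\Xi\|_2^2\le4r^2$ and $\mathbb E\|\Xi^\dagger(I-P)\Xi-(d-q)I\|_2^2\le4r^2d$. Use $\|\cdot\|_1\le\sqrt{2r}\|\cdot\|_2$, the bound $r\le d$ and Markov's inequality. With probability $0.9$,

$$
\|M'-M\|_2\le e_1=O(r/\sqrt N),\qquad\|\widehat\Gamma-M'^\dagger M'\|_1\le e_2=O(\sqrt{dr^3}/N).
$$

Both quantities are at most $1$ for the choices of $N$ below.

The fidelity is the trace norm of the upper right block of $M^\dagger M$. The same block of $\widehat\Gamma$ therefore gives it with error $O(e_1+e_2)$. So $N=O(S_{\rm F})$ suffices.

The trace distance equals $f(M):=\frac12\|M(I_r\oplus-I_r)M^\dagger\|_1$. This function satisfies $f(M)=f(\sqrt{M^\dagger M})$ and

$$
|f(M_1)-f(M_2)|\le\tfrac12(\|M_1\|_2+\|M_2\|_2)\|M_1-M_2\|_2 .
$$

The positive part $\widehat\Gamma_+$ is a positive semidefinite matrix nearest to $\widehat\Gamma$ in trace norm, so $\|\widehat\Gamma_+-M'^\dagger M'\|_1\le2e_2$. By (2), the estimate $f(\widehat\Gamma_+^{1/2})$ has error $O(e_1+\sqrt{e_2})$. Since $r^2\le\sqrt{dr^3}$, taking $N=O(S_{\rm tr})$ suffices. ∎

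### 3.3 Application: distributed estimation

**Lemma 3.5.** *Suppose a distributed protocol estimates a function $G(\rho,\sigma)$ with $n$ samples per party. Then $G(\rho,\rho^*)$ can be estimated from $2n$ samples of $\rho$.*

*Proof.* Conjugate all of Bob's Kraus operators. Each transcript has a POVM element of the form $E_A\otimes E_B$, and $\operatorname{tr}(E_B^*\rho^{\otimes n})=\operatorname{tr}(E_B(\rho^*)^{\otimes n})$. So the new protocol on $(\rho,\rho)$ has the same output distribution as the old one on $(\rho,\rho^*)$. ∎

Theorem 3.4 and Lemma 3.5 prove part 1 of Theorem 1.2. The lemma also carries the lower bounds of the next section to the distributed model, which gives Corollary 1.3.

## 4 Lower Bounds

The bounds of this section are collected in the following theorem.

**Theorem 4.1.** *Let $r\le d$ be sufficiently large. There are constants $c,C>0$, depending only on $\alpha$ and $\gamma$ where these appear, such that the following hold for $\varepsilon\le c$.*

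1. *Estimating $\mathrm M_\alpha(\rho)$ requires $\Omega(\sqrt{dr}/\varepsilon^{1/(2\beta)})$ samples.*
2. *Estimating $\mathrm M_\alpha(\rho)$ requires $\Omega(r^2/(\varepsilon^{1/\beta}\log^6r))$ samples, and estimating $\mathrm F(\rho,\rho^*)$ requires $\Omega(r^2/(\varepsilon^2\log^6r))$.*
3. *For every integer $K\ge2$, if $\varepsilon\le c/K^2$ and $d\ge Cr/\varepsilon^2$, then estimating $\mathrm F(\rho,\rho^*)$ requires $\Omega(\sqrt d\,r^{3/2-1/K}/(K^3\varepsilon))$ samples.*
4. *For every constant $\gamma>0$, estimating $\mathrm d_{\rm tr}(\rho,\rho^*)$ requires $\Omega(\sqrt d\,r^{3/2-\gamma}/\varepsilon^2)$ samples.*

This implies the lower bounds in Theorems 1.1 and 1.2. Only the fidelity needs a comment. If $d<Cr/\varepsilon^2$, then $S_{\rm F}=O(r^2/\varepsilon^2)$ and part 2 suffices. Otherwise, combine part 2 with part 3, taking $K=\lceil1/\gamma\rceil+1$ or $K=\lceil\log r\rceil$.

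### 4.1 The dimension term for the Tsallis imaginarity

**Lemma 4.2.** *Let $\psi$ and $\phi$ be the density matrices of independent Haar random pure states on $\mathbb C^L$. Then*

$$
\mathrm d_{\rm tr}\big(\mathbb E[\psi^{\otimes k}\otimes(\psi^*)^{\otimes l}],\ \mathbb E[\psi^{\otimes k}\otimes\phi^{\otimes l}]\big)\le kl/L .
$$

*Proof.* Write $L^{(j)}=L(L+1)\cdots(L+j-1)$. The first state is the partial transpose, on the last $l$ systems, of $\sum_{\pi\in S_{k+l}}\pi/L^{(k+l)}$. Let $\Pi$ be the product of the symmetric projectors on the two groups of systems.

The sum over a double coset of $S_k\times S_l$ is a positive multiple of $\Pi F_j\Pi$, where $F_j$ swaps $j$ disjoint pairs across the groups. Its partial transpose is positive semidefinite, because the partial transpose of a swap is. Keeping only the coset with $j=0$ shows that the first state dominates the second state times

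$$
\frac{L^{(k)}L^{(l)}}{L^{(k+l)}}=\prod_{i<l}\frac{L+i}{L+k+i}\ge1-\frac{kl}L .
$$

The bound on the trace distance follows. ∎

*Proof of Theorem 4.1, part 1.* Put $D=\lfloor d/2\rfloor$, $m=\lfloor r/200\rfloor$ and $\delta=(10\varepsilon)^{1/\beta}\le1/2$. Let $\rho_1$ and $\rho_2$ be the marginals on $\mathbb C^D$ of two Haar random pure states on $\mathbb C^D\otimes\mathbb C^m$. The two pure states are either conjugate or independent. Consider

$$
\tau=(1-\delta)\rho_1\otimes P_++\delta\rho_2\otimes P_- ,
$$

which has rank at most $r$ and satisfies

$$
\mathrm A_\alpha(\tau,\tau^*)=(1-\delta)^\alpha\delta^{1-\alpha}\mathrm A_\alpha(\rho_1,\rho_2^*)+\delta^\alpha(1-\delta)^{1-\alpha}\mathrm A_\alpha(\rho_2,\rho_1^*).
$$

In the conjugate case, both affinities on the right equal $1$. The total is then a fixed number $w\ge\delta^\beta/2=5\varepsilon$. In the independent case, unitary invariance and (1) bound the mean of each affinity by $m/D\le0.01$. The total is then at most $w/2$ with probability $0.98$.

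An estimator with $n$ samples thus separates the two cases with advantage at least $0.3$. Its samples can be prepared from $n-l$ copies of the first pure state and $l$ copies of the second, where $l\sim\mathrm{Binomial}(n,\delta)$. Lemma 4.2 gives $\delta n^2/(Dm)\ge0.3$. ∎

### 4.2 Two indistinguishable ensembles of squeezed states

We first construct two spectra with nearly equal moments and very different ranks.

**Lemma 4.3.** *Let $K\ge2$ and $m$ be positive integers, let $0<\kappa\le1/8$, and put $\mu=\kappa/K^2$. There are $a,b\in[0,1]^m$ such that:*

- *$a$ has at most $8\kappa m$ nonzero entries, and every entry of $b$ is at least $\mu$;*
- *$\sum_ia_i\le9\mu m$ and $\sum_ib_i\le9\mu m$;*
- *$|\sum_ia_i^k-\sum_ib_i^k|\le K$ for $1\le k\le K$.*

*Proof.* Rescale the Chebyshev polynomial $\mathsf T_{K-1}$ to $[K^{-2},1]$. Let $x_1,\dots,x_K$ be its extremal points, and let $\ell_j$ be the value at $\mu$ of the $j$-th Lagrange basis polynomial. Since $\mu$ lies to the left of the interval, the $\ell_j$ alternate in sign. So $\sum_j|\ell_j|$ is the absolute value of the rescaled Chebyshev polynomial at $\mu$, and

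$$
\sum_j|\ell_j|\le\mathsf T_{K-1}\Big(\frac{K^2+1}{K^2-1}\Big)\le\Big(\frac{K+1}{K-1}\Big)^{K-1}<8 .
$$

Put $w_j=\mu\ell_j/x_j$. Interpolating $x^{k-1}$ gives $\sum_jw_jx_j^k=\mu^k$ for $1\le k\le K$. Also $\sum_j|w_j|\le8\kappa$ and $\sum_j|w_j|x_j\le8\mu$.

Let $m'=m/(1+\sum_{w_j<0}|w_j|)$. Place $\lfloor m'|w_j|\rfloor$ copies of $x_j$ in $a$ if $w_j>0$, and in $b$ if $w_j<0$. Fill the rest of $a$ with $0$ and the rest of $b$ with $\mu$. Without rounding, the first $K$ power sums would agree. Each of the $K$ roundings changes their difference by at most $1$. The other claims follow from the bounds on the $w_j$. ∎

For $Z\in\mathbb C^{m\times m}$ with $\|Z\|<1$, define the squeezed state on the bosonic modes $\mathsf a_1,\dots,\mathsf a_m,\mathsf b_1,\dots,\mathsf b_m$ by

$$
|\Phi_Z\rangle=\det(I-Z^\dagger Z)^{1/2}\exp\Big(\sum_{i,j}Z_{ij}\mathsf a_i^\dagger\mathsf b_j^\dagger\Big)|0\rangle .
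$$

Let $z_1,\dots,z_m$ be the singular values of $Z$. After unitary changes of the $\mathsf a$ modes and of the $\mathsf b$ modes, $|\Phi_Z\rangle$ is the product of the two-mode states $\sqrt{1-z_i^2}\sum_kz_i^k|k,k\rangle$. We arrange the modes of $|\Phi_Z\rangle^{\otimes D}$ as a $D\times2m$ array, with one row per copy.

**Proposition 4.4.** *Let $K,\kappa,\mu$ be as in Lemma 4.3, let $m\ge6$ and let $D\ge2^{14}m$. Put*

$$
\theta=\frac{m^{-1/K}}{100K},\qquad z_0=\theta\sqrt{m/D}.
$$

*There are distributions $\mathcal P_0$ and $\mathcal P_1$ of $Z$ for which the two states $\mathbb E|\Phi_Z\rangle\langle\Phi_Z|^{\otimes D}$ are within trace distance $0.02$. Moreover, under each distribution, the applicable statements below hold together with probability at least $0.99$.*

- *(a) Under both, $\|Z\|\le26z_0$ and $\|Z\|_2\le720\mu z_0\sqrt m$.*
- *(b) Under $\mathcal P_0$, $\operatorname{rank}Z\le8\kappa m$.*
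- *(c) Under $\mathcal P_1$, at least $2^{-14}m$ singular values of $Z$ are at least $\mu z_0/4$.*

*Proof.* Put $A_0=\theta\operatorname{diag}(a)$ and $A_1=\theta\operatorname{diag}(b)$, with $a,b$ from Lemma 4.3. Let $\varphi(T)=-\log\det(I-T^\dagger T)$. For $A\in\{A_0,A_1\}$, draw $T\in\mathbb C^{m\times m}$ from the density proportional to $e^{-\Psi(T)}$ on $\{\|T\|<1\}$, where

$$
\Psi(T)=(D-2m)\varphi(T)-D\varphi(A^{1/2}TA^{1/2}).
$$

Set $Z=UA^{1/2}TA^{1/2}V$ for independent Haar unitaries $U$ and $V$. Thus $T$ is a corner of a Haar unitary in $\mathrm U(D)$, reweighted by $\det(I-Z^\dagger Z)^{-D}$.

**Indistinguishability.** View $|\Phi_Z\rangle^{\otimes D}$ as an operator from the Fock space of the $\mathsf b$ modes to that of the $\mathsf a$ modes. It equals $\det(I-Z^\dagger Z)^{D/2}\bigoplus_k(I_D\otimes Z)^{\otimes k}$, restricted to symmetric tensors. By (3), this is

$$
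\det(I-Z^\dagger Z)^{D/2}\bigoplus_\lambda I_{V_\lambda^D}\otimes q_\lambda(Z).
$$

The spaces $I\otimes\operatorname{End}(V_\lambda^m)$ are inequivalent irreducible representations of $\mathrm U(m)\times\mathrm U(m)$. Let $\omega_\lambda$ be the maximally mixed state on the space indexed by $\lambda$. By Schur's lemma, averaging over $U$ and $V$ gives

$$
\sum_\lambda\det(I-Z^\dagger Z)^D\,s_\lambda(I_D)\,s_\lambda(Z^\dagger Z)\,\omega_\lambda .
$$

Now average over $T$. The reweighting cancels the determinant. Equation (4), applied to $A\oplus0$, then cancels $s_\lambda(I_D)$. So the average state is $\sum_\lambda Q_A(\lambda)\omega_\lambda$, where

$$
Q_A(\lambda)=\frac{s_\lambda(A)^2}{\sum_{\lambda'}s_{\lambda'}(A)^2}.
$$

By (5),

$$
\Big(\sum_\lambda\sqrt{Q_{A_0}(\lambda)Q_{A_1}(\lambda)}\Big)^2=e^{-\Sigma},\qquad\Sigma=\sum_{k\ge1}\frac{(\operatorname{tr}A_0^k-\operatorname{tr}A_1^k)^2}k .
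$$

Splitting the sum at $k=K$ and using Lemma 4.3 gives $\Sigma\le2K^2\theta^2+2m^2\theta^{2K+2}\le4\cdot10^{-4}$. The trace distance is therefore at most $\sqrt{1-e^{-\Sigma}}\le0.02$.

**Statements (a) and (b).** Statement (b) holds because $\operatorname{rank}Z\le\operatorname{rank}A_0$. For (a), note that $\varphi(T)=-\log\det\left(\begin{smallmatrix}I&T\\T^\dagger&I\end{smallmatrix}\right)$. Its second derivative in a direction $E$ thus lies between $2\|E\|_2^2/(1+\|T\|)^2$ and $2\|E\|_2^2/(1-\|T\|)^2$. So the second derivative of $\Psi$ is at least

$$
\Big(\frac{D-2m}2-\frac{2D\theta^2}{(1-\theta)^2}\Big)\|E\|_2^2\ge\frac D8\|E\|_2^2 .
$$

By the Brascamp–Lieb inequality [BL76], a real linear functional of norm $1$ has variance at most $8/D$ under any density whose potential satisfies this bound. This includes every exponential tilt of our density. Since $\Psi$ is even, each such functional $\ell$ has mean zero. Hence $\mathbb Ee^{s\ell(T)}\le e^{4s^2/D}$, and $\Pr[\ell(T)>t]\le e^{-Dt^2/16}$.

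Apply this to $\operatorname{Re}(u^\dagger Tv)$, with $u$ and $v$ in a $1/4$-net of the unit sphere of size at most $9^{2m}$. We get

$$
\Pr\big[\|T\|>26\sqrt{m/D}\big]\le9^{4m}e^{-169m/16}\le e^{-m}. \tag{9}
$$

This gives the first bound in (a). Also $\mathbb E|T_{ij}|^2\le16/D$, so $\mathbb E\|Z\|_2^2\le16(\operatorname{tr}A)^2/D\le(36\mu z_0)^2m$. By Markov's inequality, the second bound fails with probability at most $1/400$.

**Statement (c).** Let $\mathcal E=\{\|T\|\le1/4,\ \|T\|_2^2\le m^2/(8D)\}$. Since $\varphi$ is nonnegative and increases along rays, every $T\in\mathcal E$ satisfies

$$
\Psi(2T)-\Psi(T)\le D\varphi(2T)\le8D\|T\|_2^2\le m^2 .
$$

Doubling multiplies volume by $4^{m^2}$. Hence $1\ge\Pr[2\mathcal E]\ge(4/e)^{m^2}\Pr[\mathcal E]$.

Note that $26\sqrt{m/D}\le1/4$. Outside $\mathcal E$ and the event in (9), we therefore have $\|T\|_2^2\ge m^2/(8D)$ and $\|T\|^2\le676m/D$. Then at least $m/(16\cdot676)\ge2^{-14}m$ singular values of $T$ are at least $\frac14\sqrt{m/D}$. Since $A_1\succeq\theta\mu I$, statement (c) follows.

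The total failure probability is at most $e^{-m}+1/400+(e/4)^{m^2}\le0.01$. ∎

**Corollary 4.5.** *There is an absolute constant $c_1>0$ with the following property. Let $K,m,D,z_0$ be as in Proposition 4.4, and put $\nu_0=26z_0$. No measurement of $|\Phi_Z\rangle^{\otimes D}$ estimates $\|Z\|_1/(m\nu_0)$ to within $c_1/K^2$, with probability at least $0.6$, for every $Z$ with $\|Z\|\le\nu_0$.*

*Proof.* With probability $0.99$, we have $\|Z\|_1\ge2^{-16}\mu z_0m$ under $\mathcal P_1$ and $\|Z\|_1\le720\sqrt{8\kappa}\,\mu z_0m$ under $\mathcal P_0$. Fix $\kappa$ so that $720\sqrt{8\kappa}\le2^{-17}$, and take $c_1=2^{-24}\kappa$. Such an estimate would identify the distribution with probability at least $0.59$. Trace distance $0.02$ allows at most $0.51$. ∎

### 4.3 The rank term

*Proof of Theorem 4.1, part 2.* Use Proposition 4.4 with $m=\lfloor2^{-15}r\rfloor$, $D=2^{14}m$, $K=\lceil\log m\rceil$ and a constant $\kappa$ chosen below. Put $u=\mu\theta\sqrt m$, so that $u^2=\Theta(m/\log^6m)$.

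Discard the $\mathsf b$ modes. Each two-mode squeezed state has a thermal marginal, which is a Gaussian mixture of coherent states. We are thus left with a mixture of states $\mathrm{coh}(X)$. Here $X$ equals $\Xi\operatorname{diag}(z_i/\sqrt{1-z_i^2})$ up to a unitary on the right, and $\Xi$ is a $D\times m$ Ginibre matrix.

With probability $0.99$, all singular values of $\Xi$ lie in $[\sqrt D/2,2\sqrt D]$. Combine this with (a)–(c). Under both distributions, $\|X\|_2^2=O(mu^2)$. Under $\mathcal P_0$, the rank of $X$ is at most $8\kappa m$. Under $\mathcal P_1$, $\Omega(m)$ singular values of $X$ are $\Omega(u)$. These implicit constants do not depend on $\kappa$.

Let $\delta\in(0,1)$ and $t^2=u^2/\delta$. By (C3) and (C1), we can produce a Poisson number of samples, with mean at least $t^2D$, of

$$
\tau=\frac{XX^\dagger\otimes P_++t^2I_D\otimes P_-}{\|X\|_2^2+t^2D}.
$$

This state has dimension $2D\le r$, and

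$$
\mathrm A_\alpha(\tau,\tau^*)=\frac{t^{2-2\beta}\operatorname{tr}(XX^\dagger)^\beta+t^{2\beta}\operatorname{tr}(XX^\dagger)^{1-\beta}}{\|X\|_2^2+t^2D}.
$$

The denominator is $\Theta(mt^2)$. So the affinity is $\Omega(\delta^\beta)$ under $\mathcal P_1$. By (1), it is $O(\kappa^{1-\beta}\delta^\beta+\kappa^\beta\delta^{1-\beta})=O(\kappa^\beta\delta^\beta)$ under $\mathcal P_0$.

Choose $\kappa$ small, and then $\delta=\Theta(\varepsilon^{1/\beta})$, so that the gap exceeds $2\varepsilon$. An estimator using at most $t^2D/400$ samples would identify the distribution with probability above $0.6$, which is impossible. Since $t^2D=\Theta(r^2/(\varepsilon^{1/\beta}\log^6r))$, the first claim follows.

The states $\tau$ and $\tau^*$ commute, so $\mathrm F(\tau,\tau^*)=\mathrm A_{1/2}(\tau,\tau^*)$. This gives the second claim. ∎

### 4.4 The dimension term for the fidelity

The next lemma converts squeezed states into samples. For a matrix $X$, write

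$$
\Gamma(X)=(X\ \ X^*)^\dagger(X\ \ X^*).
$$

Its upper left block is $X^\dagger X$, and its lower left block is $X^{\mathsf T}X$.

**Lemma 4.6.** *Let $D\ge4m$ and $\nu>0$. Displace every mode of $|\Phi_Z\rangle^{\otimes D}$ by an independent circular Gaussian of variance $\nu$. If $\|Z\|\le\min\{\nu,\sqrt{m/D}\}$, then the result is a mixture of states $\mathrm{coh}(XU_Z)$. Here $U_Z$ is a unitary determined by $Z$, and $X\in\mathbb C^{D\times2m}$ is a random matrix with*

$$
\mathbb E\|\Gamma(X)-\Gamma_0\|_1=O\big(\nu Dm\sqrt{m/D}\big),\qquad
\Gamma_0=D\begin{pmatrix}\nu I&S\\S&\nu I\end{pmatrix},\qquad S=\begin{pmatrix}0&\operatorname{diag}(z)\\\operatorname{diag}(z)&0\end{pmatrix}.
$$

*Proof.* The noise is invariant under unitary changes of modes. We may therefore assume that $Z=\operatorname{diag}(z)$, at the cost of the factor $U_Z$. Consider one pair of modes, with parameter $z$. After the noise, its normally ordered characteristic function is

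$$
(u,v)\mapsto\exp\Big(-\Big(\nu+\frac{z^2}{1-z^2}\Big)(|u|^2+|v|^2)+\frac z{1-z^2}(uv+u^*v^*)\Big).
$$

This is also the characteristic function of a mixture of coherent states with amplitudes $(x,y)$, where $(x,y^*)$ is a centered circular Gaussian vector with

$$
\mathbb E|x|^2=\mathbb E|y|^2=\nu+\frac{z^2}{1-z^2},\qquad\mathbb E\,xy=\frac z{1-z^2}.
$$

Such a vector exists because $\nu\ge z/(1+z)$.

Since $z\le\min\{\nu,1/2\}$, these variances are at most $2\nu$. The rows of $X$ are independent, so every entry of $\Gamma(X)$ has variance $O(\nu^2D)$. Using $\|\cdot\|_1\le\sqrt{4m}\|\cdot\|_2$, we get $\mathbb E\|\Gamma(X)-\mathbb E\Gamma(X)\|_1=O(\nu m\sqrt{Dm})$. Finally, $\|\mathbb E\Gamma(X)-\Gamma_0\|_1=O(Dm\|Z\|^2)$, and $\|Z\|^2\le\nu\sqrt{m/D}$. ∎

*Proof of Theorem 4.1, part 3.* Take $m=\lfloor r/2\rfloor$ and $D=d$ in Corollary 4.5, and let $\|Z\|\le\nu_0$. Note that $\nu_0\le\sqrt{m/d}$. Apply Lemma 4.6 with

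$$
\nu=\frac{c_1\nu_0}{2K^2\varepsilon}.
$$

This is at least $\nu_0$ because $\varepsilon\le c/K^2$. Since $d\ge Cr/\varepsilon^2$, Markov's inequality gives $\|\Gamma(X)-\Gamma_0\|_1\le\varepsilon\nu dm/2$ with probability $0.99$.

On this event, $\|X^{\mathsf T}X\|_1$ is within $\varepsilon\nu dm/2$ of $2d\|Z\|_1$. Likewise, $\|X\|_2^2$ is within $\varepsilon\nu dm/2$ of $2\nu dm$. Since $\mathrm F(\tau_X,\tau_X^*)=\|X^{\mathsf T}X\|_1/\|X\|_2^2$, we obtain

$$
\Big|\mathrm F(\tau_X,\tau_X^*)-\frac{\|Z\|_1}{m\nu}\Big|\le\varepsilon .
$$

Suppose a fidelity estimator uses $n\le\nu dm/400$ samples. Since $\tau_{XU_Z}=\tau_X$, operation (C1) supplies them with probability $0.99$. Multiplying the output by $\nu/\nu_0$ estimates $\|Z\|_1/(m\nu_0)$ to within $2\varepsilon\nu/\nu_0=c_1/K^2$, with probability above $0.6$. This contradicts Corollary 4.5. Hence

$$
n>\frac{\nu dm}{400}=\Omega\Big(\frac{\sqrt d\,r^{3/2-1/K}}{K^3\varepsilon}\Big),
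$$

as claimed. ∎

### 4.5 The dimension term for the trace distance

To gain the factor $1/\varepsilon^2$, we superpose the random matrix with a much larger known real one. The trace distance then reveals averages of the function

$$
g(y)=\frac{\sqrt{1+y}+\sqrt{1-y}}2=\sum_{k\ge0}\binom{1/2}{2k}y^{2k},\qquad0\le y\le1 .
$$

**Lemma 4.7.** *The functions $y\mapsto g(sy)$, for $0<s\le1$, span a dense subspace of $C[0,1]$.*

*Proof.* Suppose a finite signed measure annihilates all of them, and expand in powers of $s$. Every coefficient $\binom{1/2}{2k}$ is nonzero, so all even moments of the measure vanish. Polynomials in $y^2$ are dense in $C[0,1]$, so the measure is zero. The Hahn–Banach theorem gives the claim. ∎

*Proof of Theorem 4.1, part 4.* Fix $K=\lceil1/\gamma\rceil+1$. By Lemma 4.7, there are constants $s_1,\dots,s_J\in(0,1]$ and $w_1,\dots,w_J\in\mathbb R$ such that

$$
\Big|y-\sum_jw_jg(s_jy)\Big|\le\frac{c_1}{2K^2}\qquad\text{for }0\le y\le1 . \tag{10}
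$$

Let $\xi>0$ be a small constant depending on these, and assume $\varepsilon\le\xi^2$. Put $D=\lfloor d/2\rfloor$ and $m=\lfloor c_2r\rfloor$, where the constant $c_2$ is small in terms of $J$ and $\xi$.

We use Corollary 4.5 with $JD$ copies, so $\nu_0=26\theta\sqrt{m/(JD)}$. Let $\|Z\|\le\nu_0$, and put $y_i=z_i/\nu_0$. Split the copies into $J$ groups of size $D$. We will use the $j$-th group to estimate $G_j=\frac1m\sum_ig(s_jy_i)$.

Apply Lemma 4.6 to this group with $\nu=\nu_0/s_j$. By the choice of $c_2$, except with probability $1/(100J)$,

$$
\|\Gamma(X)-\Gamma_0\|_1\le\xi^2\nu Dm .
$$

The eigenvalues of $\Gamma_0$ are $\nu D(1\pm s_jy_i)$, each occurring twice. By (2) and the Cauchy–Schwarz inequality,

$$
\Big|\frac{\operatorname{tr}\sqrt{\Gamma(X)}}{4m\sqrt{\nu D}}-G_j\Big|\le\xi,\qquad\text{and also}\qquad\|X\|_2^2\le3\nu Dm . \tag{11}
$$

Put $\zeta=\varepsilon/\xi\le\xi$ and $t=\sqrt{\nu D}/\zeta$. By (C3), we can turn $\mathrm{coh}(XU_Z)$ into $\mathrm{coh}(Y)$, where

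$$
Y=\begin{pmatrix}tI_{4m}\\W\end{pmatrix},\qquad W=\frac1{\sqrt2}\,(XU_Z\ \ \ \mathrm iXU_Z).
$$

The state $\tau_Y$ has dimension $D+4m\le d$ and rank $4m\le r$. We have $\|W\|_2=\|X\|_2$ and

$$
(\operatorname{Im}W)(\operatorname{Im}W)^{\mathsf T}=\tfrac12\operatorname{Re}(XX^\dagger)=\tfrac14(X\ \ X^*)(X\ \ X^*)^\dagger .
$$

Hence $\|\operatorname{Im}W\|_1=\frac12\operatorname{tr}\sqrt{\Gamma(X)}$. So the two off-diagonal blocks of $\operatorname{Im}(YY^\dagger)$ together have trace norm $t\operatorname{tr}\sqrt{\Gamma(X)}$. Its diagonal blocks together have trace norm at most $\|X\|_2^2$. By (11),

$$
\mathrm d_{\rm tr}(\tau_Y,\tau_Y^*)=\|\operatorname{Im}\tau_Y\|_1=\frac{t\operatorname{tr}\sqrt{\Gamma(X)}+O(\|X\|_2^2)}{4mt^2+\|X\|_2^2}=\zeta\big(G_j+O(\xi)\big),
$$

with absolute implicit constants. Dividing an $\varepsilon$-accurate estimate by $\zeta$ therefore gives $G_j$ to within $O(\xi)$.

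The number of samples of $\tau_Y$ supplied by (C1) has mean at least

$$
4mt^2\ge\frac{4\xi^2\nu_0Dm}{\varepsilon^2}=\Omega\Big(\frac{\sqrt d\,r^{3/2-1/K}}{\varepsilon^2}\Big).
$$

Suppose a trace distance estimator uses a sufficiently small constant fraction of this number. Then, except with probability $1/(100J)$, each group supplies enough samples for $O(\log(2J))$ runs. The median of these runs is $\varepsilon$-accurate except with probability $1/(100J)$.

With probability $0.97$, we thus obtain every $G_j$ to within $O(\xi)$. For small enough $\xi$, equation (10) then gives $\frac1m\sum_iy_i=\|Z\|_1/(m\nu_0)$ to within $c_1/K^2$. This contradicts Corollary 4.5. ∎
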